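# A Polynomial Separation of the Stabilizer and Hypergraph Entropy Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergraph min-cuts reproduce all stabilizer entropy vectors for up to four parties, and are known to miss some at five. We show that the worst-case failure grows polynomially with the party number. For every prime $p$ and every $n$, there is an $n$-party stabilizer state of $p$-dimensional qudits whose entropies no hypergraph matches on all subsystems within a factor smaller than $c_p\,n^{63/248}$. This holds for any number of bulk vertices and hyperedges of any rank. Admitting arbitrary further links on at most $k$ vertices lowers the bound by at most a factor $k-1$. The proof produces an infinite family of hypergraph entropy inequalities, each certified by one eigenvalue. We also identify a model that succeeds up to a logarithm. Every stabilizer entropy vector of prime local dimension is within a factor $O(\log n)$ of the closed cone generated by purified classical linear codes, provided any party may act as a purifier.

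## 1 Introduction

The holographic entropy cone can be studied combinatorially because its entropies are min-cuts of graphs [2]. Bao, Cheng, Hernández-Cuenca and Su [1] replaced graphs by hypergraphs in order to carry these methods beyond holography. They found that the resulting cone equals the stabilizer cone for four parties, and contains every extreme ray of the classical linear rank (CLR) cone for five. They conjectured that hypergraphs capture stabilizer entropies at every party number, and asked whether some upgrade of hypergraphs could reach further.

Walter and Witteveen [3] proved that the hypergraph cone lies inside the stabilizer cone. The inclusion is strict from five parties on, as shown in [4] by a contraction map that excludes a six-qubit graph state. More recently, Song and Cao [5] separated the stabilizer cone from the quantum linear rank cone, and showed that it depends on the local dimension.

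These separations concern exact equality. They leave open whether hypergraphs are correct up to a modest factor, or could be repaired by adding a few new kinds of edge. We rule out both possibilities. Theorem 4.2 gives $n$-party stabilizer states, of any fixed prime local dimension, that every hypergraph misses by a factor $\Omega(n^{63/248})$. Corollary 4.3 shows that no family of additional links of bounded size removes this growth.

The obstruction is that hypergraph entropies behave like ranks over the real numbers, while stabilizer entropies are ranks over a finite field. Over the reals, an expanding family of subsystems must carry, up to a constant factor, as much entropy as a random subsystem of comparable size. Algebraic codes over finite fields violate this. Reed–Muller codes give the exponent $1/4$, and codes on Hermitian varieties exceed it.

We then ask which building blocks would suffice. A hyperedge stands for a GHZ state, which is a purified repetition code. Theorem 5.1 shows that purified linear codes approximate all stabilizer entropies of prime local dimension within $O(\log n)$, without bulk vertices. The polynomial gap is therefore a classical coding phenomenon. We do not determine its exact exponent.

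The closest quantitative work concerns abstract submodular functions. Devanur et al. [6] asked how well hypergraph cuts approximate symmetric submodular functions. Beideman et al. [7] proved a lower bound $\Omega(n^{1/3}/\log^2 n)$, in line with the bounds of Balcan and Harvey [8] for matroids. That result allows no bulk vertices and does not supply a quantum state.

Several of our tools have known ancestors. Real representability of flow ranks goes back to Mason [9]. Our choice of inner product is a variant of the scaling of Barthe and Forster [10, 11], which has been applied to real locally correctable codes and subspace arrangements [12, 13]. Comparisons between fully and pairwise independent sampling in matroids, including gaps over finite fields, appear in [14, 15]. The Hermitian surface is a familiar exceptional example in the finite-field Kakeya problem [16]. Section 5 borrows recursive cutting and duality from the theory of flow and cut sparsifiers [17, 18, 19].

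Section 2 fixes definitions. Section 3 proves the new inequalities, and section 4 constructs states that violate them. Section 5 proves the logarithmic approximation, and section 6 lists open problems.

## 2 Review of Entropy Cones

### 2.1 Hypergraph Models

An *entropy function* on a finite set $V$ is a function $f:2^V\to\mathbb R$ satisfying
$$f(\emptyset)=0,\qquad f(X)=f(V\setminus X),\qquad f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y).$$
Such a function is non-negative and subadditive. By strong subadditivity, the subsystem entropies of a pure state form an entropy function. An $n$-party state with purifier $O=n+1$ thus gives an entropy function on $[n+1]$. Its values on subsets of $[n]$ are the *entropy vector*.

It costs nothing to work with models more general than hypergraphs.

**Definition 2.1.** A *link model* consists of a finite vertex set $\mathcal V\supseteq[n+1]$ and finitely many *links*. A link is a subset $e\subseteq\mathcal V$ together with an entropy function $f_e$ on $e$. The cut weight and the discrete entropy are
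$$C(W)=\sum_e f_e(W\cap e),\qquad S_G(I)=\min\{C(W):W\cap[n+1]=I\}.$$
Vertices outside $[n+1]$ are *bulk vertices*.

Minimizing over bulk vertices preserves symmetry and submodularity, so $S_G$ is an entropy function. Formulas of this type arise for random tensor networks with general link states [20].

A *hyperedge* of weight $w$ is a link with $f_e(X)=w$ for all $X\ne\emptyset,e$. Models made of hyperedges are the hypergraphs of [1], after boundary vertices of equal color are merged. Their entropy vectors form the closed convex *hypergraph cone*.

### 2.2 Stabilizer States and Linear Ranks

Let $(W_v)_{v\in U}$ be subspaces of a finite-dimensional vector space over a field $\mathbb F$, and write $W_X=\sum_{v\in X}W_v$. We call $X\mapsto\dim W_X$ a *rank function*. Let $\mathcal L_{\mathbb F}(U)$ be the closed convex cone generated by rank functions.

This cone contains every additive function $X\mapsto\sum_{v\in X}c_v$ with $c_v\ge0$. Restriction to a subset preserves membership. So does contraction, $h\mapsto h(\,\cdot\cup A)-h(A)$, which corresponds to taking the quotient by $W_A$.

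**Definition 2.2.** An entropy function $f$ on $V$ is *$\mathbb F$-linear* if $X\mapsto f(X)+c|X|$ lies in $\mathcal L_{\mathbb F}(V)$ for some $c\ge0$.

The entropy function of a pure stabilizer state of qudits of prime dimension $p$ is $\mathbb F_p$-linear. Indeed, $S(X)/\log p$ plus the number of qudits in $X$ is the dimension of the projection of the stabilizer group onto $X$ [21, 5].

A linear code $\mathcal C\subseteq\mathbb F_Q^n$, with $Q$ a power of $p$, defines the *code state*
$$|\mathcal C\rangle\ \propto\ \sum_{c\in\mathcal C}|c_1\rangle\cdots|c_n\rangle\,|c\rangle_O .$$
This is a uniform superposition over an $\mathbb F_p$-linear space, so it is a stabilizer state of $p$-dimensional qudits. For $I\subseteq[n]$ its entropy is
$$S(I)=r(I)\log Q,$$
where $r(I)$ is the dimension of the projection of $\mathcal C$ onto $I$. In particular, $S$ is monotone on subsets of $[n]$. We also use the term code state when parties hold several coordinates each.

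### 2.3 Distortion

A model $G$ *approximates* an entropy vector $S$ *within a factor* $\alpha$ if, after rescaling its weights,
$$S_G(I)\le S(I)\le\alpha\,S_G(I)\qquad\text{for all }I\subseteq[n].$$
The *distortion* of $S$ is the least such $\alpha$ over all hypergraphs. It equals $1$ exactly on the hypergraph cone.

We will use one known upper bound [6, Theorem 1.2]. For every entropy function $f$ on $k\ge2$ elements, there is a weighted graph on those elements whose cut function lies between $f$ and $(k-1)f$.

## 3 Entropy Inequalities from Expansion

### 3.1 Real Links

Call a link *real* if its entropy function is $\mathbb R$-linear.

Every link whose entropy depends only on $|X|$ is real. To see this, write $f(X)=g(|X|)$. Submodularity makes $g$ concave, and $g(i)+ci$ is increasing for large $c$. It is therefore a non-negative combination of the functions $\min(i,w)$, which are the rank functions of generic vectors in $\mathbb R^w$. Thus hyperedges of every rank are real, as are links given by W, Dicke or absolutely maximally entangled states.

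For $g:2^U\to\mathbb R$, define the *monotone envelope*
$$g^\uparrow(X)=\min_{X\subseteq Y\subseteq U}g(Y).$$

**Lemma 3.1.** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb F_p$. Suppose that $g\ge0$, $g(\emptyset)=0$ and $g+c|\cdot|\in\mathcal L_{\mathbb F}(U)$ for some $c\ge0$. Then $g^\uparrow\in\mathcal L_{\mathbb F}(U)$.*

*Proof.* We use Rado's theorem in its generic form [22, 23]. Over a sufficiently large field, generic vectors $u_a$ in subspaces $E_a$, for $a\in[m]$, span a space of dimension $\min_{J\subseteq[m]}(\dim E_J+m-|J|)$.

For $h\in\mathcal L_{\mathbb F}(U)$ and $c\ge0$, put
$$h_c(X)=\min_{Y\supseteq X}\bigl(h(Y)+c\,|U\setminus Y|\bigr).$$
Suppose first that $h$ is the rank function of $(W_v)$ and $c$ is an integer. Choose $c$ generic vectors in each $W_v$, and let $E$ be the span of all of them. Rado's theorem, applied modulo $W_X$, gives $\dim(W_X+E)=h_c(X)$. Hence $h_c-h_c(\emptyset)$ is the rank function of the images of the $W_v$ modulo $E$.

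Over $\mathbb F_p$, the generic vectors may require a finite field extension. Restricting scalars back to $\mathbb F_p$ only multiplies all dimensions by a constant.

The map $(h,c)\mapsto h_c-h_c(\emptyset)$ is continuous and positively homogeneous. Rescalings of the pairs just treated are dense, so the map always takes values in $\mathcal L_{\mathbb F}(U)$. For $h=g+c|\cdot|$ its value is $g^\uparrow$. ∎

For an entropy vector $S$, we always take the envelope over subsets of $[n]$.

**Proposition 3.2.** *If all links of $G$ are real, then $S_G^\uparrow\in\mathcal L_{\mathbb R}([n])$.*

*Proof.* The cut weight $C$ is a sum of real links, so its restriction to subsets of $\mathcal V\setminus\{O\}$ satisfies the hypothesis of Lemma 3.1. For $I\subseteq[n]$, its envelope is
$$\min\{C(W):I\subseteq W,\ O\notin W\}=\min_{I\subseteq J\subseteq[n]}S_G(J)=S_G^\uparrow(I).\qquad∎$$

### 3.2 The Inequalities

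**Definition 3.1.** Let $\mathcal B$ be a family of subsets of $U$, called *blocks*. Suppose that all blocks have the same size $\ell$, and that every element lies in the same positive number of blocks. For $\lambda\ge0$, the family is *$\lambda$-expanding* if a uniformly random block $B$ satisfies
$$\mathbb E_B\Bigl(\frac1\ell\sum_{i\in B}x_i\Bigr)^2\le\frac{\lambda}{|U|}\sum_{i\in U}x_i^2\qquad\text{whenever }\sum_i x_i=0. \tag{3.1}$$

The best $\lambda$ is the second eigenvalue of the walk that moves from an element to a random element of a random block containing it.

**Theorem 3.3.** *Let $\mathcal B$ be a $\lambda$-expanding family on $U\subseteq[n]$, and let $B$ be a uniformly random block. Let $T$ be the set formed by $t$ independent uniform samples from $U$. Every model with real links, and in particular every hypergraph, obeys*
$$\mathbb E\,S_G^\uparrow(T)\le(1+\lambda t)\,\mathbb E\,S_G(B). \tag{3.2}$$
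*It therefore also obeys the linear entropy inequality*
$$\mathbb E\,I(T:O)\le2(1+\lambda t)\,\mathbb E\,S_G(B), \tag{3.3}$$
*where $I(T:O)=S_G(T)+S_G([n])-S_G([n]\setminus T)$.*

The idea is to choose an inner product in which the subspaces are evenly spread. Expansion then prevents the subspaces in a block from lining up.

*Proof.* For $T\subseteq J\subseteq[n]$, submodularity and symmetry give $I(T:O)\le I(J:O)\le2S_G(J)$. So (3.2) implies (3.3).

By Proposition 3.2 and $S_G^\uparrow\le S_G$, it suffices to show that subspaces $W_i\subseteq\mathbb R^d$ satisfy
$$\mathbb E\dim W_T\le\kappa,\qquad\text{where }\kappa:=(1+\lambda t)\,\mathbb E\dim W_B .$$

*Choice of inner product.* Let $K_i$ be the orthogonal projector onto $W_i$. For $s\ge0$ and a positive definite matrix $Z$, put $\tilde K_i=e^sZ^{-1/2}K_iZ^{-1/2}$ and
$$\Psi_s(Z)=\operatorname{tr}Z^{-1}+\log\det Z+t\,\mathbb E_i\log\det(\mathbb 1+\tilde K_i),$$
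where $i$ is uniform in $U$. The last term is non-negative. The sum of the first two diverges if an eigenvalue of $Z$ tends to $0$ or $\infty$. Hence $\Psi_s$ attains a minimum, which we call $\psi(s)$.

Write the last determinant as $\det(Z+e^sK_i)/\det Z$. At a minimizer, the gradient vanishes:
$$-Z^{-2}+Z^{-1}+t\,\mathbb E_i\bigl[(Z+e^sK_i)^{-1}-Z^{-1}\bigr]=0 .$$
Set $M_i=\mathbb 1-(\mathbb 1+\tilde K_i)^{-1}$. Then $0\preceq M_i\preceq\mathbb 1$, and $M_i$ has range $Z^{-1/2}W_i$. Multiplying the gradient equation by $Z^{1/2}$ on both sides gives
$$\bar M:=t\,\mathbb E_iM_i=\mathbb 1-Z^{-1}\preceq\mathbb 1 .$$

*Use of expansion.* Let $\rho=\operatorname{tr}\bar M$ and $M_B=\frac t\ell\sum_{i\in B}M_i$. Then $\mathbb E M_B=\bar M$ and $\operatorname{rank}M_B=\dim W_B$. Apply (3.1) to each matrix entry after subtracting its mean. This gives
$$\mathbb E\operatorname{tr}M_B^2\le\operatorname{tr}\bar M^2+\lambda t^2\,\mathbb E_i\operatorname{tr}M_i^2\le(1+\lambda t)\rho .$$
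By Cauchy–Schwarz,
$$\rho^2=(\mathbb E\operatorname{tr}M_B)^2\le(\mathbb E\operatorname{rank}M_B)(\mathbb E\operatorname{tr}M_B^2)\le\kappa\rho .$$
Thus $\rho\le\kappa$, whatever the value of $s$.

*Upper bound on $\psi$.* For $\delta>0$, evaluate $\Psi_{s+\delta}$ at the minimizer of $\Psi_s$:
$$\psi(s+\delta)-\psi(s)\le t\,\mathbb E_i\log\det\bigl(\mathbb 1+(e^\delta-1)M_i\bigr)\le(e^\delta-1)\kappa .$$
Summing over short intervals and letting $\delta\to0$ yields $\psi(s)\le\psi(0)+\kappa s$.

*Lower bound on $\psi$.* Let $i_1,\dots,i_t$ be the samples, and put $K=e^s\sum_aK_{i_a}$. For every positive definite $Z$,
$$\begin{aligned}\log\det(\mathbb 1+K)&\le\log\det(Z+K)+\log\det\bigl(\mathbb 1+(Z+K)^{-1}\bigr)\\&\le\log\det Z+\sum_a\log\det(\mathbb 1+\tilde K_{i_a})+\operatorname{tr}Z^{-1}.\end{aligned}$$
The second line uses the subadditivity of $A\mapsto\log\det(\mathbb 1+A)$ on positive semidefinite matrices, together with $(Z+K)^{-1}\preceq Z^{-1}$. Taking expectations,
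$$\psi(s)\ge\mathbb E\log\det(\mathbb 1+K)\ge s\,\mathbb E\dim W_T-O(1),$$
where the constant does not depend on $s$. Comparing the two bounds as $s\to\infty$ finishes the proof. ∎

## 4 Stabilizer States Far from the Hypergraph Cone

To violate Theorem 3.3, we need a code of large dimension whose projections onto an expanding family of blocks are small. Symmetry takes care of the random subsystem.

**Proposition 4.1.** *Let $\mathcal C$ be a linear code of dimension $R\ge1$ on a set $U$ of parties, with any other parties trivial. Suppose its rank function $r$ is invariant under a transitive permutation group of $U$. Suppose also that $r(B)\le b$ for every block of a $\lambda$-expanding family on $U$. If a model with real links approximates the entropies of $|\mathcal C\rangle$ within a factor $\alpha$, then*
$$\alpha\ge\frac{(1-e^{-1})\,R}{(1+\lambda R)\,b}. \tag{4.1}$$

*Proof.* Fix $I\subseteq U$, and let $F$ be the set of coordinates determined by those in $I$. A basis of $R$ independent coordinates contains at most $r(I)$ elements of $F$. Averaging over the translates of one basis gives $|F|/|U|\le r(I)/R$.

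A uniform sample therefore raises the rank with probability at least $1-r(I)/R$. So each sample multiplies the expected value of $R-r$ by at most $1-1/R$. For $t=R$ samples,
$$\mathbb E\,r(T)\ge(1-e^{-1})R .$$

Normalize the entropy vector of the state to be $r$, and suppose $S_G\le r\le\alpha S_G$. Since $r$ is monotone, $r\le\alpha S_G^\uparrow$. By (3.2),
$$\mathbb E\,r(T)\le\alpha(1+\lambda R)\,\mathbb E\,S_G(B)\le\alpha(1+\lambda R)\,b.\qquad∎$$

The same states violate the linear inequality (3.3) by at least half the factor in (4.1), because monotone entropies satisfy $I(T:O)\ge S(T)$.

### 4.1 Reed–Muller States

Fix integers $1\le j<m$. Let the parties be the $n=q^m$ points of $\mathbb F_q^m$, and let the blocks be the affine subspaces of dimension $j$. Any two points lie in the same number of blocks, so the family is $\lambda$-expanding with $\lambda=q^{-j}$.

Let $\mathcal C$ consist of the evaluations of polynomials of degree at most $D=\lfloor q^{j/m}\rfloor<q$. Translations act transitively, and as $q$ grows,
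$$R=\binom{D+m}{m}=\Theta(q^j),\qquad b=\binom{D+j}{j}=\Theta(q^{j^2/m}).$$
Proposition 4.1 gives
$$\alpha=\Omega\bigl(R^{1-j/m}\bigr)=\Omega\bigl(n^{(j/m)(1-j/m)}\bigr).$$

Lines in the plane yield $\Omega(n^{1/4})$, the best exponent this estimate offers. The case $j=1$ with $m$ large is also instructive. A single hyperedge on all parties and the purifier approximates the state within a factor $R$. No hypergraph, however large, does better than $\Omega(R^{1-1/m})$.

### 4.2 Hermitian States

One can do better by using fewer evaluation points. A Hermitian variety contains only about a $1/q$ fraction of the points of its projective space. Nevertheless, it supports the full space of low-degree polynomials and contains many large flats.

**Theorem 4.2.** *For every prime $p$ there is $c_p>0$ with the following property. For every $n$, there is an $n$-party stabilizer state of $p$-dimensional qudits that no model with real links, and in particular no hypergraph, approximates within a factor smaller than $c_p\,n^{63/248}$.*

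*Proof.* Let $q$ be a power of $p$, and fix $j\ge1$. On $\mathbb F_{q^2}^{2j+3}$, take the nondegenerate Hermitian form associated with
$$H(x,z,w)=\sum_{a=1}^{2j+1}z_a^{q+1}-xw^q-x^qw .$$
Let $U$ be the set of isotropic projective points. The blocks are the maximal totally isotropic subspaces, which have vector dimension $j+1$. Call two distinct points *adjacent* if they are orthogonal.

We use the standard parameters of this polar space [24, §2.2]. The block size and the number of points are
$$\ell=\frac{q^{2j+2}-1}{q^2-1},\qquad|U|=\ell\,(q^{2j+3}+1).$$
The adjacency graph is strongly regular of degree $(\ell-1)(q^{2j+1}+1)$. On vectors with zero sum, its adjacency matrix $A$ has eigenvalues $q^{2j}-1$ and $-q^{2j+1}-1$. By Witt's theorem, the unitary group is transitive on points and on ordered adjacent pairs.

*Expansion.* Any two points of a block are adjacent. By transitivity, a random block through a point contains a given neighbor with probability $1/(q^{2j+1}+1)$. The left side of (3.1) therefore equals
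$$\frac1{\ell\,|U|}\,x^{\mathsf T}\Bigl(\mathbb 1+\frac{A}{q^{2j+1}+1}\Bigr)x .$$
So the family is $\lambda$-expanding with $\lambda=2/\ell$.

*The code.* Let $D=\lfloor q^{j/(j+1)}\rfloor<q$. Evaluate all homogeneous polynomials of degree $D$ at fixed representatives of the points of $U$. The unitary group permutes the coordinates of this code up to nonzero scalars, so it preserves the rank function.

The evaluation map is injective. Suppose $P$ vanishes on $U$, and set $x=1$. For each $z$, the equation
$$w+w^q=\sum_a z_a^{q+1}$$
has $q$ solutions $w$. The polynomial $P(1,z,\cdot)$ thus has $q$ roots and degree less than $q$, so it is zero. Its coefficients are polynomials in $z$ of degree less than $q$ that vanish on all of $\mathbb F_{q^2}^{2j+1}$. Hence $P=0$.

On a block, a codeword is a homogeneous polynomial of degree $D$ in $j+1$ variables. For fixed $j$, we may therefore take
$$R=\binom{D+2j+2}{2j+2}=\Theta(q^{2j}),\qquad b=\binom{D+j}{j}=\Theta\bigl(q^{j^2/(j+1)}\bigr).$$

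*Conclusion.* We have $\lambda R=O(1)$ and $|U|=\Theta(q^{4j+3})$. Proposition 4.1 gives
$$\alpha=\Omega(R/b)=\Omega\Bigl(|U|^{\frac{j(j+2)}{(j+1)(4j+3)}}\Bigr).$$
For $j=7$ the exponent is $63/248$.

Given $n$, choose the largest power $q$ of $p$ for which $|U|\le n$, and make the remaining parties trivial. Then $|U|$ is at least a constant multiple of $n$, with a constant depending on $p$. The finitely many $n$ for which no such $q$ exists are covered by decreasing $c_p$. ∎

### 4.3 Upgrading Hypergraphs

The theorem also limits what new edge types can achieve.

**Corollary 4.3.** *Let $k\ge2$. Suppose each link of a model is either real or has at most $k$ vertices. Then the model cannot approximate the state of Theorem 4.2 within a factor smaller than $c_p\,n^{63/248}/(k-1)$.*

*Proof.* Replace each link that is not real by the weighted graph of section 2.3. Every cut weight, and hence every discrete entropy, is multiplied by a factor between $1$ and $k-1$. The new model has only real links, so Theorem 4.2 applies to it. ∎

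The small links in this corollary are arbitrary entropy functions, and need not come from quantum states. Thus no finite library of links reproduces all stabilizer entropies within a factor independent of $n$. This remains so when the library is supplemented by GHZ and permutation-invariant links of every size.

## 5 Stabilizer Entropies from Classical Codes

The states above have monotone entropies. We now show that non-monotonicity can add only a logarithmic factor to the gap.

A *polymatroid* is a monotone submodular function that vanishes on $\emptyset$. Given $o\in V$ and a polymatroid $r$ on $V\setminus\{o\}$, define its *purification*
$$r^o(X)=\begin{cases}r(X),&o\notin X,\\ r(V\setminus X),&o\in X.\end{cases}$$
If $r$ is a rank function over $\mathbb F_p$, then $r^o\log p$ is the entropy function of a code state with $o$ as its purifier.

**Theorem 5.1.** *Let $f$ be an entropy function on a set $V$ of size $N$, and put $\beta_N=52\log_{4/3}N$. There are polymatroids $r_o$ on $V\setminus\{o\}$ such that*
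$$f\le\sum_{o\in V}(r_o)^o\le\beta_N f .$$
*If $f$ is $\mathbb F_p$-linear, as it is for stabilizer states of prime local dimension $p$, then every $r_o$ can be taken in $\mathcal L_{\mathbb F_p}$.*

The proof splits $V$ in two, pays for the split with one purified polymatroid, and recurses.

We write $y(X)=\sum_{v\in X}y_v$ and $|y|(X)=\sum_{v\in X}|y_v|$. We also use the Lovász extension
$$\hat f(x)=\int_{\mathbb R}f(\{v:x_v>\theta\})\,d\theta ,\qquad x\in\mathbb R^V.$$
It is convex because $f$ is submodular [25]. It is also positively homogeneous and even, so it is a seminorm, and $\hat f(1_X)=f(X)$.

### 5.1 Splitting Along a Cut

For a non-empty proper subset $A\subset V$, let $\bar A=V\setminus A$ and define
$$f_A(P)=\tfrac12\bigl[f(P)+f(A\setminus P)-f(A)\bigr],\qquad P\subseteq A .$$
This is an entropy function on $A$. Define $f_{\bar A}$ in the same way, and put
$$f'(X)=f_A(X\cap A)+f_{\bar A}(X\setminus A).$$

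**Lemma 5.2.** *There is $y\in\mathbb R^V$, non-negative on $A$ and non-positive on $\bar A$, such that $y(A)=f(A)$ and $|y\cdot x|\le\hat f(x)$ for all $x$. The function $r=(f+|y|)^\uparrow$ is a polymatroid on $V$, and*
$$f'\le f\le f'+r .$$
*If $f$ is $\mathbb F_p$-linear, then so are $f_A$ and $f_{\bar A}$, and $r\in\mathcal L_{\mathbb F_p}(V)$.*

*Proof.* If $f(A)=0$, take $y=0$. Otherwise, consider the convex set
$$\mathcal K=\{x:x\ge1\text{ on }A,\ x\le0\text{ on }\bar A\}.$$
On it, $\hat f\ge f(A)$. Separate $\mathcal K$ from the open convex set $\{\hat f<f(A)\}$. After normalization, we obtain $y$ with $y\cdot x\le\hat f(x)$ everywhere and $y\cdot x\ge f(A)$ on $\mathcal K$. The unbounded directions of $\mathcal K$ force the stated signs, and $x=1_A$ gives $y(A)=f(A)$. In either case, $|y(X)|\le f(X)$ for all $X$, and $y(V)=0$.

For $X\subseteq V$, write
$$X_1=X\cap A,\qquad X_2=A\setminus X,\qquad X_3=X\setminus A,\qquad X_4=\bar A\setminus X .$$
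Submodularity for the pairs $(X,A)$ and $(X,\bar A)$, together with symmetry, gives
$$f(X_1)+f(X_4)\le f(X)+f(A),\qquad f(X_2)+f(X_3)\le f(X)+f(A). \tag{5.1}$$
Averaging these proves $f'\le f$.

In the other direction, $f(X)\le f(X_1)+f(X_3)=f'(X)+\Delta(X)$, where
$$\Delta(X)=\tfrac12\bigl[f(X_1)+f(A)-f(X_2)\bigr]+\tfrac12\bigl[f(X_3)+f(A)-f(X_4)\bigr].$$
The two brackets are the mutual informations $I(X_1:\bar A)$ and $I(X_3:A)$. So $\Delta$ is monotone, by submodularity.

The properties of $y$ give
$$f(A)-f(X_2)\le|y|(X_1),\qquad f(A)-f(X_4)\le|y|(X_3).$$
Combining these with (5.1) bounds each bracket by $f(X)+|y|(X)$. Hence $\Delta\le f+|y|$. Since $\Delta$ is monotone, $\Delta\le r$.

The function $r$ is monotone and vanishes on $\emptyset$. It is submodular because the union and intersection of minimizers for $X$ and $X'$ are admissible for $X\cup X'$ and $X\cap X'$.

Finally, suppose $h=f+c|\cdot|\in\mathcal L_{\mathbb F_p}$. Then
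$$2f_A(P)+2c|P|=h(P)+\bigl[h(P\cup\bar A)-h(\bar A)\bigr],$$
which is a restriction plus a contraction. So $f_A$ is $\mathbb F_p$-linear, and likewise $f_{\bar A}$. Lemma 3.1 gives the claim about $r$. ∎

### 5.2 Choosing the Cut

Fix positive weights $\mu_X$ on the subsets of $V$, and write $\mu(g)=\sum_X\mu_Xg(X)$. They define a metric
$$d(u,v)=\sum_{X\text{ separating }u,v}\mu_X .$$
Let $X^o$ be whichever of $X$ and $V\setminus X$ omits $o$. Then $d(\cdot,o)=\sum_X\mu_X1_{X^o}$. Writing $\mathsf B(o,\rho)$ for the closed ball, the triangle inequality for $\hat f$ gives
$$\int_0^\infty f(\mathsf B(o,\rho))\,d\rho=\hat f\bigl(d(\cdot,o)\bigr)\le\mu(f). \tag{5.2}$$

**Lemma 5.3.** *If $N\ge2$, there are $o\in V$, $\rho\ge0$ and $A\subseteq\mathsf B(o,\rho)$ such that*
$$N/4\le|A|\le3N/4,\qquad\rho f(A)\le25\,\mu(f).$$

*Proof.* Let $\theta>0$ be the least radius at which some ball contains more than $3N/4$ points.

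Suppose some ball $\mathsf B(o,\theta/2)$ contains at least $N/4$ points. By (5.2), there is $\rho\in[\theta/2,\theta)$ with $f(\mathsf B(o,\rho))\le2\mu(f)/\theta$. Take $A=\mathsf B(o,\rho)$.

Otherwise, every ball of radius $\theta/2$ has fewer than $N/4$ points. Choose $o$ with $|\mathsf B(o,\theta)|>3N/4$. By (5.2), there is $\rho\in[\theta,2\theta)$ with $f(\mathsf B(o,\rho))\le\mu(f)/\theta$. Start from $A=\mathsf B(o,\rho)$, and shrink it as follows while $|A|>N/2$.

Each point of $A$ is farther than $\theta/2$ from at least half of $A$. Put $m_X=\min(|A\cap X|,|A\setminus X|)$. Summing distances over unordered pairs,
$$\frac{\theta|A|^2}{8}\le\sum_{\{u,v\}\subseteq A}d(u,v)=\sum_X\mu_X\,|A\cap X|\,|A\setminus X|\le|A|\sum_X\mu_Xm_X .$$
So some $X$ with $m_X>0$ satisfies
$$f(X)\le\frac{8\mu(f)}{\theta}\,\frac{m_X}{|A|}.$$
Replace $A$ by the larger part $A'$ among $A\cap X$ and $A\setminus X$. Then $f(A')\le f(A)+f(X)$ and $m_X/|A|\le\ln(|A|/|A'|)$.

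The process stops with $N/4<|A|\le N/2$, and the logarithms sum to at most $\ln4$. Therefore
$$\rho f(A)\le2(1+8\ln4)\,\mu(f)\le25\,\mu(f).\qquad∎$$

### 5.3 Proof of the Approximation

*Proof of Theorem 5.1.* Let $\mathcal M(V)$ be the cone of sums $\sum_o(r_o)^o$. Here the $r_o$ range over polymatroids, or over $\mathcal L_{\mathbb F_p}$ in the linear case. It is closed, being a finite sum of closed cones in the non-negative orthant.

We induct on $N$. For $N=1$ we have $f=0$, so assume $N\ge2$.

Fix positive weights $\mu$. Take $o,\rho,A$ from Lemma 5.3, and $y,r$ from Lemma 5.2. Restrict $r$ to $V\setminus\{o\}$. Since $f$ and $f'$ are symmetric, $f\le f'+r^o$.

Put $x=d(\cdot,o)$. The signs of $y$, the inclusion $A\subseteq\mathsf B(o,\rho)$ and (5.2) give
$$\sum_v|y_v|x_v=2\sum_{v\in A}y_vx_v-y\cdot x\le2\rho f(A)+\hat f(x)\le51\,\mu(f).$$
Consequently,
$$\mu(r^o)\le\sum_X\mu_X\bigl[f(X)+|y|(X^o)\bigr]=\mu(f)+\sum_v|y_v|x_v\le52\,\mu(f).$$

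Both $A$ and $\bar A$ have at most $3N/4$ elements. Apply the inductive hypothesis to $f_A$ and $f_{\bar A}$, and extend each resulting polymatroid to $V$ by ignoring the new elements. This gives $F'\in\mathcal M(V)$ with $f'\le F'\le(\beta_N-52)f'$. Thus $F=F'+r^o$ satisfies
$$F\in\mathcal M(V),\qquad F\ge f,\qquad\mu(F)\le\beta_N\,\mu(f). \tag{5.3}$$

It remains to remove the dependence on $\mu$. Consider the closed convex set
$$\mathcal Q=\{F\in\mathcal M(V):F\ge f\}+\mathbb R_{\ge0}^{2^V}.$$
If $\beta_Nf\notin\mathcal Q$, there is a linear functional $\mu$ with $\inf_{\mathcal Q}\mu>\mu(\beta_Nf)$. Its weights are non-negative because $\mathcal Q$ is closed upward. Since $\mathcal Q$ lies in the non-negative orthant, we may increase them slightly to make them all positive while keeping the strict inequality. This contradicts (5.3).

Hence $\beta_Nf\in\mathcal Q$, which is the assertion of the theorem. ∎

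Fix a prime $p$. Let $\alpha_{\rm stab}(n)$ be the supremum of the distortion over $n$-party stabilizer states of $p$-dimensional qudits. Let $\alpha_{\rm code}(n)$ be the same supremum over code states in characteristic $p$.

**Corollary 5.4.** *For all $n$,*
$$c_p\,n^{63/248}\le\alpha_{\rm code}(n)\le\alpha_{\rm stab}(n)\le52\log_{4/3}(n+1)\;\alpha_{\rm code}(n).$$

*Proof.* The states in Theorem 4.2 are code states, and code states are stabilizer states. This gives the first two inequalities.

For the last, note that the vectors of distortion at most $\alpha_{\rm code}(n)$ form a closed convex cone. This cone is invariant under permutations of the $n+1$ parties, because the hypergraph cone is. It therefore contains $r^o$ for every $o$ and every $r\in\mathcal L_{\mathbb F_p}$, along with all sums of these. Theorem 5.1 completes the proof. ∎

## 6 Discussion and Future Directions

The agreement between hypergraphs and stabilizer states at small party number does not persist, even up to a polylogarithmic factor. The failure already occurs inside the CLR cone, which hypergraphs contain at five parties. Conversely, classical codes with freely chosen purifiers account for stabilizer entropies of prime local dimension up to a logarithm.

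### 6.1 The Worst-Case Exponent

We have no reason to think that $63/248$ is optimal. Its interest is that it exceeds $1/4$, the limit of the Reed–Muller construction in section 4.1. By Corollary 5.4, finding the true exponent for stabilizer states is a question about classical linear codes. Proposition 4.1 converts any better combination of a symmetric code and an expanding family into a better bound.

### 6.2 Further Hypergraph Inequalities

Theorem 3.3 replaces a search for a contraction map by an eigenvalue computation, and it applies to holographic entropies as a special case. We do not claim that the inequalities (3.3) are facets. It would be useful to sharpen their coefficients, and to know whether similar arguments over the reals produce facets at small party number.

### 6.3 General Quantum States

The first part of Theorem 5.1 applies to every quantum state, but its monotone pieces are only shown to be polymatroids. Whether they can be chosen to be entropy vectors of quantum states is open. So is the question of whether the factor $\log n$ can be replaced by a constant.
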